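# SPLIT CLOSURES FOR MIXED INTEGER CONVEX QUADRATIC PROGRAMS AND RELATED CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

Cook, Kannan and Schrijver proved that finitely many split directions generate the split closure of a rational polyhedron. We prove the same for the epigraph of a rational convex quadratic function over a rational polyhedron, bounded or not, where any variables other than the epigraph variable may be integer. More generally, we allow finitely many convex functions of linear images of the variables, each with its own continuous epigraph variable, and each either univariate or smooth and strongly convex. The matrices may be real, subject to a rationality condition on their kernels. One finite set of directions then serves for all right-hand sides and all such functions with a given bound on the condition number. For polytopes and strictly convex functions, the rationality condition is necessary for this uniformity. We also obtain finite generation for a rational polytope cut by a convex constraint on the integer variables, provided that no line through two integral points meets the boundary of the constraint in a segment. An example with one quadratic constraint shows that this proviso cannot be dropped.

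## 1. Introduction

Split cuts are among the most useful cutting planes in mixed integer linear programming, and they make equally good sense when the relaxation is a nonlinear convex set. Let $K$ be a closed convex set, and let $x=(x_1,\dots,x_m)$ be those of its coordinates that are required to be integer. For $c\in\mathbb Z^m$ put

$$K^c=\text{closed convex hull of the points of }K\text{ with }cx\text{ integer}. \tag{1}$$

The linear inequalities valid for some $K^c$ are the *split cuts* for $K$, and $\hat K=\bigcap_{c\in\mathbb Z^m}K^c$ is the *split closure* of $K$. A set $\mathscr C\subseteq\mathbb Z^m$ *generates* $\hat K$ if $\hat K=\bigcap_{c\in\mathscr C}K^c$. The basic fact about this closure is due to Cook, Kannan and Schrijver [6, Theorem 3 and the claim in its proof]:

**Theorem 1.** *If $P$ is a rational polyhedron, then for any choice of integer variables $\hat P$ is finitely generated, and hence is a polyhedron.* □

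Further proofs were found by Andersen, Cornuéjols and Li [1], Vielma [20], and Dash, Günlük and Lodi [11]. Averkov [2] and Dash, Günlük and Morán [12, 13] extended the theorem to richer families of disjunctions. Bhardwaj and Narayanan [3] showed that $\hat P$ can have exponentially many facets already in dimension three. All of these results are about rational polyhedra.

Much less is known for nonlinear sets. Formulas for the effect of one split on a paraboloid, a cone or an ellipsoid can be found in Modaresi, Kılınç and Vielma [16]. The one finiteness theorem of which we are aware (see also the recent account in [7]) is that of Dadush, Dey and Vielma [8]:

**Theorem 2.** *If $C\subseteq\mathbb R^m$ is a strictly convex body and all variables are integer, then $\hat C$ is finitely generated.* □

They also showed that $\hat C$ need not be a polyhedron. So finite generation is the part of Theorem 1 that one can hope to extend.

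Neither theorem covers problems in which linear constraints and curvature occur together, such as

$$\min\{t\mid q(x,y)\le t,\ (x,y)\in P,\ x\text{ integral}\}, \tag{2}$$

where $q$ is a convex quadratic function and $P$ is a polyhedron. For the weaker Chvátal closure, with all variables integer, finiteness was proved for the intersection of a strictly convex body and a rational polyhedron in [9], and for all compact convex sets in [10].

Our main result, Theorem 3, extends Theorem 1 to a class of sets that includes the relaxation of (2) for all rational $q$ and $P$. Theorem 4 adds a convex constraint, for bounded $P$ and under a condition on the boundary of the constraint, and it contains Theorem 2. Both proofs rest on an obvious fact.

**Principle.** *If $v^1W^1,\dots,v^sW^s$ are integers and $(v^1+\dots+v^s)W=v^1W^1+\dots+v^sW^s$, then $(v^1+\dots+v^s)W$ is an integer.* □

We apply it to independent random points $W^i$ with a common mean, each of which certifies that this mean survives the split on $v^i$. From them we build a random point $W$ that does the same for the sum of the $v^i$. Linear constraints are preserved when the $v^i$ agree in sign. A quadratic cost is controlled because the variances of independent variables add.

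Section 2 states the results and shows where they stop. Section 3 contains the proofs, and Section 4 applies the results to some familiar convex problems. For background we refer to Rockafellar [18] and Schrijver [19]. Unmarked norms are Euclidean.

## 2. Split cuts for convex problems

Write $z=(x,y)\in\mathbb R^{m+n}$, where $x$ is integer and $y$ is continuous. Given $\kappa\ge1$, call a function $f:\mathbb R^d\to\mathbb R$ *$\kappa$-regular* if one of the following holds:

- $d=1$ and $f$ is convex;
- $d\ge2$ and, for some $\mu>0$, both $f-\mu\|\cdot\|^2$ and $\kappa\mu\|\cdot\|^2-f$ are convex.

In the second case $f$ is smooth and strongly convex, with condition number at most $\kappa$.

Let $A,L_1,\dots,L_k$ be real matrices with $m+n$ columns, where $L_j$ has $d_j$ rows. Put $P=\{z\mid Az\le b\}$ and

$$K=\{(z,t)\in\mathbb R^{m+n}\times\mathbb R^k\mid z\in P,\ f_j(L_jz)\le t_j\ (j=1,\dots,k)\}. \tag{3}$$

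The variables $t_j$ are continuous. Any real linear function of $z$ may be added to $f_j(L_jz)$, since it can be absorbed into $t_j$ by a change of coordinates that leaves $x$ alone.

Each row of $A$ is called a *block*, and so is each matrix $L_j$. We use the following condition.

**(R)** *For every set of blocks, the projection of their common kernel onto the $x$ variables is a rational subspace of $\mathbb R^m$.*

Rational matrices satisfy (R), as do all real matrices when $m=1$. Let $M$ be the matrix obtained by stacking the identity matrix $I$ of order $m+n$ and the matrices $A,L_1,\dots,L_k$. Let $p$ be its number of rows.

**Theorem 3.** *Let $A,L_1,\dots,L_k$ be real matrices and let $\kappa\ge1$.*

(i) *If* (R) *holds, then there is a number $\rho$ such that $\{c\in\mathbb Z^m\mid\|c\|\le\rho\}$ generates the split closure of* (3), *for every real vector $b$ and all $\kappa$-regular functions $f_1,\dots,f_k$.*

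(ii) *If the matrices are integral and all subdeterminants of $M$ are at most $\Delta$ in absolute value, then one may take $\rho=\kappa^k(p^2\Delta)^{4k+3}$.*

(iii) *Suppose that* (R) *fails and that $Az\le0$ implies $z=0$. Then, for any fixed strictly convex functions $f_j:\mathbb R^{d_j}\to\mathbb R$, no finite set generates the split closure of* (3) *for every $b$.*

To apply this to (2), suppose that $A$ is rational and that the Hessian of $q$ has a rational kernel. Choose an integral matrix $L$ with independent rows and this kernel. Up to an affine term we have $q(z)=f(Lz)$ for a positive definite quadratic form $f$, which is $\kappa$-regular for some $\kappa$. Hence *the split closure of the relaxation of* (2) *is finitely generated*. If $q$ is rational, then by (ii) the generating vectors have size polynomial in the sizes of $A$ and $q$.

One might expect the same for convex quadratic constraints. This is false, even for one rational constraint.

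**Example 1.** Let $x_1,x_2,x_3$ be integer, let $y$ be continuous, and put $u=x_1+\frac12x_2$. Let $K$ be the compact set defined by

$$x_2^2\le x_3\le1,\qquad 0\le y\le u,\qquad y\le1-u. \tag{4}$$

For a positive integer $s$ put $\varepsilon=1/(8s)$, and let $z_s$ be the point with

$$(u,y,x_2,x_3)=(\tfrac18,\tfrac5{16}\varepsilon,0,\varepsilon^2).$$

We show that no $z_s$ lies in $\hat K$, while each $K^c$ contains $z_s$ for all large $s$. So $\hat K$ is not finitely generated.

Let $h=x_1+x_2-sx_3$, and consider the inequality

$$y\le u-(1-\varepsilon)h. \tag{5}$$

It holds at the points of $K$ with $h\le0$. At a point of $K$ with $h\ge1$ we have

$$2u\ge2h-x_2+2sx_2^2\ge2h-\varepsilon\ge1+(1-\varepsilon)h,$$

so (5) follows from $y\le1-u$. Thus (5) is a split cut. At $z_s$ we have $h=(1-\varepsilon)/8$, so the right-hand side of (5) is at most $\varepsilon/4$, and $z_s$ is cut off.

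Now fix $c$, where we may assume $c_1\ge0$. Then $cx=c_1u+\beta x_2+c_3x_3$ with $\beta=c_2-\frac12c_1$.

Suppose $c_1\ne1$. Let $a=\frac12$ if $c_1=0$, and $a=1/c_1$ otherwise. The six points with $x_2=0$, $x_3\in\{0,1\}$ and $(u,y)\in\{(0,0),(1,0),(a,a)\}$ lie in $K$ and have $cx$ integer. Their convex hull contains $z_s$ for large $s$.

Suppose $c_1=1$, so that $|\beta|\ge\frac12$. Let $\sigma$ be the sign of $\beta$, and put $\theta=\frac18+c_3\varepsilon^2$ and $r=\sqrt{\theta/(1-\theta)}$. Define $x^0$ and $x^1$ by

$$x_2^0=-\sigma\varepsilon r,\qquad x_2^1=\sigma\varepsilon/r,\qquad x_3^i=(x_2^i)^2,\qquad cx^i=i\quad(i=0,1).$$

Then $(1-\theta)x^0+\theta x^1$ is the $x$-part of $z_s$, and

$$u^0=|\beta|\varepsilon r+O(\varepsilon^2),\qquad 1-u^1=|\beta|\varepsilon/r+O(\varepsilon^2).$$

For large $s$, any $y^0\in[0,u^0]$ and $y^1\in[0,1-u^1]$ give points of $K$. So $(1-\theta)y^0+\theta y^1$ can take every value between $0$ and

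$$2|\beta|\varepsilon\sqrt{\theta(1-\theta)}+O(\varepsilon^2)\ \ge\ \tfrac{\sqrt7}{8}\varepsilon-O(\varepsilon^2).$$

Since $\sqrt7/8>5/16$, we get $z_s\in K^c$ for large $s$.

In this example the points $z_s$ approach the boundary of the constraint $x_2^2\le x_3$, and their $x$-parts converge to a point of the $x_1$-axis, which lies in that boundary. The next theorem shows that neither feature is accidental. For a closed convex set $D\subseteq\mathbb R^{m+n}$, consider

$$K=\{(z,t)\mid z\in P\cap D,\ f_j(L_jz)\le t_j\ (j=1,\dots,k)\}. \tag{6}$$

Call $(z,t)$ *$\delta$-deep* if $D$ contains the ball of radius $\delta$ about $z$. A *lattice line* is a line through two points of $\mathbb Z^m$.

**Theorem 4.** *Let $K$ be given by* (6), *where* (R) *holds, $P$ is bounded and the $f_j$ are $\kappa$-regular.*

(i) *The number $\rho$ of Theorem 3 can be chosen so that, for every $D$ and every $0<\delta\le1$, a $\delta$-deep point lies in $\hat K$ if and only if it lies in $K^c$ for all $c\in\mathbb Z^m$ with $\|c\|\le\rho/\delta$.*

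(ii) *Suppose that $D=C\times\mathbb R^n$, where no lattice line meets the boundary of $C\subseteq\mathbb R^m$ in a segment of positive length. Suppose also that each $L_j$ is integral and is zero in the columns of $y$. Then $\hat K$ is finitely generated.*

Both theorems are proved in Section 3.

**Remarks.** (i) Theorem 1 is the case of Theorem 3 with $k=0$ and rational data. Theorem 2 is the case of Theorem 4(ii) with $k=n=0$, $C$ strictly convex and $P$ a large box. With an arbitrary rational polytope in place of the box, we obtain the split analogue of the theorem of [9].

(ii) If $P$ is bounded, each vector $c$ contributes only finitely many disjunctions "$cx\le h$ or $cx\ge h+1$". If $P$ is unbounded, all integers $h$ may be needed, as they are for $t\ge x_1^2$.

(iii) We do not claim finite generation when a nonlinear constraint involves continuous variables. There only Theorem 4(i) applies. Nor do we treat repeated closures or the more general disjunctions of [2, 12, 13].

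(iv) Several ingredients of the proofs are borrowed. Lemma 5 is a convex version of the passage from a split cut to a single aggregated row, due to Nemhauser and Wolsey [17]. Decomposing a vector into sign-compatible pieces and splitting off integer parts goes back to Graver [14] and to [5]. It was used for separable convex minimization by Hochbaum and Shanthikumar [15], and reductions of this kind bound the multipliers of linear split cuts in [11, 20]. Lemma 8(ii) is the ball argument of [6]. The step that makes these tools work for nonseparable functions is Lemma 6.

## 3. Proofs of Theorems 3 and 4

In Lemmas 5–8, $K$ is the set (6), the $f_j$ are $\kappa$-regular, and either $D=\mathbb R^{m+n}$ or $P$ is bounded. From now on the identity matrix $I$ also counts as a block of $M$. For a vector $w\in\mathbb R^p$ and a block $B$, we write $w_B$ for the corresponding part of $w$. We abbreviate $w_{L_j}$ to $w_j$, and write $w_A$ for the part belonging to $A$. Let

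$$\Pi=\{(w,t)\in\mathbb R^p\times\mathbb R^k\mid w_I\in D,\ w_A\le b,\ f_j(w_j)\le t_j\ (j=1,\dots,k)\}.$$

This is a product of convex sets, one for each block, and $K=\{(z,t)\mid(Mz,t)\in\Pi\}$.

Let $V$ be the space of row vectors $v\in\mathbb R^p$ for which $vM$ has the form $(c(v),0)$ with $c(v)\in\mathbb R^m$. Call $v\in V$ a *multiplier* if $c(v)$ is integral. The multipliers form a group. For a multiplier $v$ put

$$\Pi^v=\text{closed convex hull}\,\{(w,t)\in\Pi\mid vw\in\mathbb Z\},\qquad K_v=\{(z,t)\mid(Mz,t)\in\Pi^v\}.$$

**Lemma 5.** *For each $c\in\mathbb Z^m$, the set $K^c$ is the intersection of the sets $K_v$ over all multipliers $v$ with $c(v)=c$.*

**Proof.** Such multipliers exist, because $M$ contains $I$, and each of them satisfies $K^c\subseteq K_v\subseteq K$. So, given $(\bar z,\bar t)\in K\setminus K^c$, we must find one with $(\bar z,\bar t)\notin K_v$.

Let $h$ be the integer with $h<c\bar x<h+1$. Choose an inequality $\alpha z-\tau t\le\beta$ that is valid for $K^c$ and violated by $(\bar z,\bar t)$. We may take $\tau\ge0$, since $K^c$ is closed under increasing $t$. The inequality holds at every point of $K$ with $cx\le h$ or $cx\ge h+1$. Otherwise the segment from such a point to $(\bar z,\bar t)$ would contain a violating point with $cx$ integer. Put $F(w)=\sum_j\tau_jf_j(w_j)$ and $\varphi(z)=\alpha z-F(Mz)$. Then $\varphi$ is finite and concave, $\varphi(\bar z)>\beta$, and

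$$\varphi(z)\le\beta\quad\text{for all }z\in P\cap D\text{ with }cx\le h\text{ or }cx\ge h+1. \tag{7}$$

We may assume in (7) that $D$ is a polyhedron. Indeed, if $P$ is bounded, increase $\beta$ slightly, keeping $\alpha\bar z-\tau\bar t>\beta$. Then the compact convex sets

$$\{z\in P\mid\varphi(z)\ge\beta,\ cx\le h\}\quad\text{and}\quad\{z\in P\mid\varphi(z)\ge\beta,\ cx\ge h+1\}$$

miss $D$. So they miss some intersection of at most two halfspaces containing $D$. Replacing $D$ by this intersection preserves (7) and can only enlarge each $\Pi^v$.

Let $\Omega$ be the polyhedron $\{w\mid w_I\in D,\ w_A\le b\}$. There are two cases.

*Case 1. No point of $P\cap D$ has $cx\le h$, or none has $cx\ge h+1$.* By symmetry assume the former. Linear programming duality, applied to $\min\{cx\mid Mz\in\Omega\}$, gives a vector $v$ with $vM=(c,0)$ and $vw>h$ on $\Omega$. Then $vw\ge h+1$ on $\Pi^v$, whereas $vM\bar z<h+1$.

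*Case 2. Points of both kinds exist.* Consider maximizing $\alpha z-F(w)$ subject to $w\in\Omega$, $w=Mz$, and one of the inequalities $cx\le h$, $cx\ge h+1$. Both problems are feasible, have only linear constraints, and have value at most $\beta$. So they have Lagrange multipliers [18, Theorem 28.2]. As $z$ is free, this gives row vectors $q,q'$ and numbers $\lambda,\lambda'\ge0$ with

$$qM=\alpha-\lambda(c,0),\qquad q'M=\alpha+\lambda'(c,0),$$

$$qw-F(w)+\lambda h\le\beta,\qquad q'w-F(w)-\lambda'(h+1)\le\beta\qquad(w\in\Omega). \tag{8}$$

Taking $w=M\bar z$ shows that $\lambda,\lambda'>0$. Put $v=(q'-q)/(\lambda+\lambda')$ and $u=q+\lambda v=q'-\lambda'v$. Then $vM=(c,0)$ and $uM=\alpha$. By (8), the inequality $uw-\tau t\le\beta$ holds at each point of $\Pi$ with $vw\le h$ or $vw\ge h+1$. So it is valid for $\Pi^v$, and $(M\bar z,\bar t)$ violates it. □

**Lemma 6.** *Let $v=v^1+\dots+v^s$ be a sum of multipliers. Suppose that every block $B$ satisfies one of the following:*

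(a) *there are numbers $\lambda_i\ge0$, depending on $B$ and with sum $1$, such that $v_B^i=\lambda_iv_B$ for all $i$;*

(b) *$B=L_j$ with $d_j\ge2$, $v_B\ne0$, and $\kappa\sum_i\|v^i_B\|^2\le\|v_B\|^2$.*

*Then $\Pi^{v^1}\cap\dots\cap\Pi^{v^s}\subseteq\Pi^v$.*

**Proof.** Let $(\bar w,\bar t)$ lie in the intersection, and let $\varepsilon>0$. For each $i$ there is a random point $(W^i,T^i)$ of $\Pi$, taking finitely many values, whose mean is within $\varepsilon$ of $(\bar w,\bar t)$ and for which $v^iW^i$ is always an integer. Take these $s$ random points to be independent.

We define a random point $(W,T)$ of $\Pi$ block by block. In case (a) put $W_B=\sum_i\lambda_iW_B^i$, and if $B=L_j$ put $T_j=\sum_i\lambda_iT_j^i$. In case (b) put

$$W_j=\bar w_j+\frac{v_j^{\mathsf T}}{\|v_j\|^2}\sum_iv_j^i(W_j^i-\bar w_j),\qquad T_j=f_j(W_j).$$

In both cases $v_BW_B=\sum_iv_B^iW_B^i$. So $vW$ is always an integer, and the mean of $(W,T)$ lies in $\Pi^v$.

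Let $\varepsilon\to0$. Then $\mathbb EW\to\bar w$, and in case (a) also $\mathbb ET_j\to\bar t_j$. Since $\Pi^v$ is closed, and closed under increasing $t$, it remains to show that $\limsup\mathbb ET_j\le\bar t_j$ in case (b).

For a random vector $U$ write $\operatorname{Var}U=\mathbb E\|U-\mathbb EU\|^2$. Jensen's inequality, applied to the two convex functions in the definition of regularity, gives

$$\mu\operatorname{Var}U\le\mathbb Ef_j(U)-f_j(\mathbb EU)\le\kappa\mu\operatorname{Var}U. \tag{9}$$

By the left inequality, $\limsup\mu\operatorname{Var}W_j^i\le\bar t_j-f_j(\bar w_j)$ for each $i$. By independence and (b),

$$\operatorname{Var}W_j=\frac{\sum_i\operatorname{Var}(v_j^iW_j^i)}{\|v_j\|^2}\le\frac{\sum_i\|v_j^i\|^2\operatorname{Var}W_j^i}{\|v_j\|^2}\le\frac1\kappa\max_i\operatorname{Var}W_j^i.$$

The right inequality in (9) now gives $\limsup\mathbb ET_j\le\bar t_j$. □

To use Lemma 6 we must break a long multiplier into short ones, with little cancellation in any block. This is where (R) enters.

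**Lemma 7.** *If* (R) *holds, there is a number $\gamma\ge1$ such that every $v\in V$ can be written as $\sum_i\lambda_ig^i$, with at most $\gamma$ terms, where the $\lambda_i$ are nonnegative, the $g^i$ are multipliers, and:*

(i) *$\sum_i\|g^i\|\le\gamma$ and $\sum_i\lambda_i\le\gamma\|v\|$;*

(ii) *for each block $B$, the sum of the $\lambda_i$ with $g_B^i\ne0$ is at most $\gamma\|v_B\|$;*

(iii) *for each block $B$ with one row, the numbers $g_B^i$ are all nonnegative or all nonpositive.*

*If $M$ is integral, one may take $\gamma=p^2\Delta$.*

**Proof.** Suppose first that $M$ is integral. Intersect $V$ with a closed orthant containing $v$. By Cramer's rule, the extreme rays of this cone are spanned by integral vectors with entries at most $\Delta$ in absolute value, and these vectors are multipliers. By Carathéodory's theorem, $v$ is a nonnegative combination of at most $p$ of them. The $\ell_1$-norm is additive on an orthant and is at least $1$ on nonzero integral vectors, so (i)–(iii) follow.

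Now let $M$ be real. For a set $S$ of blocks put

$$V(S)=\{v\in V\mid v_B=0\text{ for all }B\in S\}.$$

The image of $V(S)$ under $v\mapsto c(v)$ is the orthogonal complement of the $x$-projection of the common kernel of the blocks outside $S$. This image is rational, by (R) if $I\in S$ and trivially if $I\notin S$. The vectors with $c(v)=0$ are multipliers. Hence $V(S)$ has a basis of multipliers, and the positive multiples of its multipliers are dense in it.

We prove by induction on $|S|$ that a constant $\gamma$ exists when (ii) and (iii) are required only for $B\in S$.

Let $Y$ be the orthogonal complement of $V(S)$ in $V$. The component of $v$ in $V(S)$ can be expanded in a fixed basis of multipliers of $V(S)$, with signs adjusted, and these terms have no effect on (ii) and (iii). So we may assume that $v\in Y$. This settles the case $S=\emptyset$, where $Y=\{0\}$. In general, by scaling and compactness, it suffices to find a constant that works for all unit vectors $v\in Y$ near a given unit vector $u\in Y$.

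The set $S'=\{B\in S\mid u_B=0\}$ is a proper subset of $S$, and $u\in V(S')$. Take a basis of $V(S')$ whose members are close to $u$ and have average $u$. Perturbing and scaling its members, we obtain a basis $e^1,\dots,e^d$ of $V(S')$ consisting of multipliers such that:

- $u$ is a combination of $e^1,\dots,e^d$ with positive coefficients;
- for each one-row block $B\in S\setminus S'$, every $e_B^l$ is nonzero and has the sign of $u_B$.

Let $\gamma'$ be the constant for $S'$, and let $v-u=\sum_i\lambda_ig^i$ be a corresponding representation. Since $\|g^i\|\le\gamma'$, there is a positive integer $N$, independent of $v$, such that $g_B^i+Ne_B^1$ has the sign of $u_B$ for all $i$ and all one-row blocks $B\in S\setminus S'$. Write

$$v=\sum_i\lambda_i(g^i+Ne^1)+\Big(u-N\sum_i\lambda_i\,e^1\Big).$$

We have $\sum_i\lambda_i\le\gamma'\|v-u\|$. So for $v$ near $u$, the last bracket is a combination of $e^1,\dots,e^d$ with bounded positive coefficients. This represents $v$ with a bounded number of terms, bounded multipliers and bounded coefficients, which gives (i).

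On a block $B\in S'$, the vectors $u$ and $e^l$ vanish, so (ii) and (iii) are inherited. On a block $B\in S\setminus S'$, (iii) holds by construction, and (ii) holds because $\|v_B\|\ge\frac12\|u_B\|>0$ for $v$ near $u$. □

Assume (R), let $\|M\|$ be the operator norm of $M$, and put

$$\rho=\|M\|\,\gamma^2(\kappa\gamma^4)^k. \tag{10}$$

This number does not depend on $b$, on $D$, or on the particular functions $f_j$.

**Lemma 8.** *Let $0<\delta\le1$ and let $v$ be a multiplier.*

(i) *If $\|v_I\|\le1/\delta$, then $K_v$ contains the intersection of the sets $K^c$ with $\|c\|\le\rho/\delta$.*

(ii) *If $\|v_I\|>1/\delta$, then $K_v$ contains every $\delta$-deep point of $K$.*

**Proof.** (i) Put $\omega=\kappa\gamma^4$. One of the $k+1$ disjoint open intervals $(\omega^l/\delta,\ \omega^{l+1}/\delta)$, $l=0,\dots,k$, contains none of the numbers $\|v_1\|,\dots,\|v_k\|$. Let $H$ be its left end, so that $1\le1/\delta\le H\le\omega^k/\delta$. Call a block $B$ *small* if $\|v_B\|\le H$. Then $I$ is small, and each $L_j$ either is small or has $\|v_j\|\ge\omega H$.

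Write $v=\sum_i\lambda_ig^i$ as in Lemma 7. Let $J$ be the set of indices $i$ for which $g^i$ vanishes on all small blocks. By Lemma 7(ii), $\lambda_i\le\gamma H$ for $i\notin J$. Break $v$ into the following *pieces*: $\lfloor\lambda_i\rfloor$ copies of $g^i$ for each $i\in J$, and the remainder

$$v^0=\sum_{i\notin J}\lambda_ig^i+\sum_{i\in J}(\lambda_i-\lfloor\lambda_i\rfloor)g^i.$$

Since the multipliers form a group, every piece is a multiplier. Every piece has norm at most $\gamma^2H$.

We check the hypothesis of Lemma 6. On a small block only $v^0$ can be nonzero, so (a) holds. On a one-row block the pieces agree in sign, so (a) holds again. Any other block is an $L_j$ with $d_j\ge2$ and $\|v_j\|\ge\omega H$. On such a block the norms of the pieces add up to at most $\sum_i\lambda_i\|g_j^i\|\le\gamma^2\|v_j\|$. So $\kappa$ times the sum of their squares is at most

$$\kappa\cdot\gamma^2H\cdot\gamma^2\|v_j\|=\omega H\|v_j\|\le\|v_j\|^2,$$

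which is (b).

Thus $K_v$ contains the intersection of the sets $K_g$ over the pieces $g$. Finally, $K_g\supseteq K^{c(g)}$ and $\|c(g)\|\le\|M\|\gamma^2H\le\rho/\delta$.

(ii) Let $(z,t)\in K$ be $\delta$-deep. Starting from $(Mz,t)$, move the part $w_I$ along the segment with ends $z\pm\delta v_I^{\mathsf T}/\|v_I\|$, and keep all other coordinates fixed. We stay in $\Pi$, and $vw$ changes by more than $1$ in each direction. So $(Mz,t)$ lies between two points of $\Pi$ with $vw$ integer. □

**Proof of Theorem 3.** (i), (ii) Take $D=\mathbb R^{m+n}$ and $\delta=1$. Every point is then $\delta$-deep. By Lemma 8, a point that lies in $K^c$ for all $\|c\|\le\rho$ lies in every $K_v$. By Lemma 5 it lies in $\hat K$. If $M$ is integral, then $\|M\|\le p\Delta$ and $\gamma=p^2\Delta$, so (10) is at most $\kappa^k(p^2\Delta)^{4k+3}$.

(iii) Let $S$ be a set of blocks whose common kernel $Z$ has an irrational $x$-projection $X$. Let $\pi$ be the orthogonal projection of $\mathbb R^m$ onto $X$. As $X^\perp$ is not rational, the group $\pi(\mathbb Z^m)$ has rank greater than $\dim X$, and so it is not discrete. Choose $c^\nu\in\mathbb Z^m$ with $0\ne\pi(c^\nu)\to0$.

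Let $\bar X$ be the smallest rational subspace containing $X$. If $x$ is uniformly distributed in the parallelepiped spanned by an integral basis of $\bar X$, then each $c^\nu x$ is uniformly distributed modulo $1$. So $\operatorname{dist}(c^\nu x,\mathbb Z)\ge\frac14$ with probability $\frac12$. By Fatou's lemma, some $\bar x\in\bar X$ satisfies

$$\operatorname{dist}(c^\nu\bar x,\mathbb Z)\ge\tfrac14\quad\text{for infinitely many }\nu. \tag{11}$$

Put $\bar z=(\bar x,0)$, and let $\mathscr C\subseteq\mathbb Z^m$ be finite. If $c\in\mathscr C$ vanishes on $X$, then it vanishes on $\bar X$, and $c\bar x=0$. For every other $c\in\mathscr C$ choose $d_c\in Z$ with $(c,0)d_c=1$.

Choose $b$ and $\bar t$ so that the constraints of (3) belonging to $S$ hold with equality at $(\bar z,\bar t)$. Make the remaining entries of $b$ and $\bar t$ so large that $(\bar z,\bar t)$ and all the points $(\bar z\pm d_c,\bar t)$ lie in $K$. Then $(\bar z,\bar t)\in K^c$ for each $c\in\mathscr C$.

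Suppose that $(\bar z,\bar t)\in\hat K$. Since $P$ is bounded, the points of $K$ with $c^\nu x$ integer form the sum of a compact set and $\{0\}\times\mathbb R^k_+$, so their convex hull is closed. Hence $(\bar z,\bar t)$ is a convex combination of such points. The rows of $A$ in $S$ are tight at each point used. For $L_j\in S$, strict convexity forces $L_jz=L_j\bar z$ at each of them. So some $z\in P\cap(\bar z+Z)$ has $c^\nu x$ integer, and

$$\operatorname{dist}(c^\nu\bar x,\mathbb Z)\le\|\pi(c^\nu)\|\operatorname{diam}P\to0.$$

This contradicts (11). Therefore $\mathscr C$ does not generate $\hat K$. □

For Theorem 4 we need two published facts. For a nonempty compact convex set $C\subseteq\mathbb R^m$, the *Chvátal closure* $C'\subseteq C$ is defined by the inequalities

$$cx\le\Big\lfloor\max_{u\in C}cu\Big\rfloor\qquad(c\in\mathbb Z^m). \tag{12}$$

Dadush, Dey and Vielma [10] (see also [4]) proved that $C'$ is a rational polytope defined by finitely many of these inequalities, and that $F'=F\cap C'$ for each exposed face $F$ of $C$.

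**Lemma 9.** *If no lattice line meets the boundary of the compact convex set $C$ in a segment of positive length, then every point of $C'$ on the boundary of $C$ is integral.*

**Proof.** Suppose that such a point $x$ is not integral. Passing repeatedly to exposed faces, we find a compact convex set $F$ in the boundary of $C$ such that $x$ lies in $F'$ and in the relative interior of $F$. Since $F'$ is a rational polytope, we may move $x$ slightly and assume that $Nx$ is integral for some positive integer $N$.

Let $x+X$ be the affine hull of $F$, and let $X_0$ be the largest rational subspace of $X$. If $x+X_0$ contained an integral point $a$, the lattice line through $a$ and $a+N(x-a)$ would meet $F$ in a segment. So, by [19, Corollary 4.1a], there is an integral $c\in X_0^\perp$ with $cx\notin\mathbb Z$.

Now $X_0^\perp$ is the smallest rational subspace containing $X^\perp$. By Kronecker's approximation theorem it lies in the closure of $X^\perp+N\mathbb Z^m$. So some $c'\in c+N\mathbb Z^m$ is close enough to $X^\perp$ to vary by less than $1/N$ on $F$. As $c'x$ is a nonintegral multiple of $1/N$, the inequality (12) for $F$ and $c'$ cuts off $x$. This contradicts $x\in F'$. □

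**Proof of Theorem 4.** (i) This follows from Lemmas 5 and 8, as in the proof of Theorem 3(i).

(ii) We may assume that $K\ne\emptyset$. Intersect $C$ with a ball whose interior contains the $x$-projection of $P$. This changes neither $K$ nor the hypothesis on lattice lines, so we may assume that $C$ is compact. By Lemma 9, the points of $C'$ on the boundary of $C$ form a finite set $E\subseteq\mathbb Z^m$.

Let $\mathscr C_1$ consist of $0$, the $x$-parts of the rows of the $L_j$, and finitely many vectors $c$ whose inequalities (12) define $C'$. Let $K_1=\bigcap_{c\in\mathscr C_1}K^c$. For $(z,t)\in K_1$, the point $z$ lies in the polytope

$$Q=\{z\in P\mid x\in C'\}\subseteq P\cap D.$$

*Claim. For some $0<\delta\le1$, every point of $K_1$ is a convex combination of points of $K$ that are $\delta$-deep or have $x$ integral.*

The claim implies the theorem. Indeed, each $K_v$ is convex and contains the points of $K$ with $x$ integral. So if $\|v_I\|>1/\delta$, then $K_v\supseteq K_1$ by Lemma 8(ii). The other multipliers are covered by Lemma 8(i). By Lemma 5, $\hat K$ is generated by $\mathscr C_1$ together with the integral vectors of norm at most $\rho/\delta$.

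*Proof of claim.* Choose $0<\varepsilon<\frac12$ so small that:

- $\|L_jz\|_\infty\le1/(\kappa d_j+1)$ for all $j$ whenever $\|x\|_1\le\varepsilon$;
- for each $e\in E$ and each closed orthant $O$ of $\mathbb R^m$, every vertex of the polytope $Q(e,O)=\{z\in Q\mid x-e\in O\}$ has $x=e$ or $\|x-e\|_1>\varepsilon$.

The set

$$Q_\varepsilon=\{z\in Q\mid\|x-e\|_1\ge\varepsilon\text{ for all }e\in E\}$$

is compact and lies in the interior of $D$. Choose $\delta$ so that $(z,t)$ is $\delta$-deep whenever $z\in Q_\varepsilon$.

It remains to treat a point $(z,t)\in K_1$ with $0<\|x-e\|_1<\varepsilon$ for some $e\in E$. Choose $O$ with $z\in Q(e,O)$. On this polytope the $\ell_1$-distance of the $x$-part from $e$ is an affine function. On the part where this function is at most $\varepsilon$, it takes only the values $0$ and $\varepsilon$ at vertices. Hence

$$z=(1-\lambda)z^0+\lambda z^1,\qquad z^0,z^1\in Q,\quad x^0=e,\quad\|x^1-e\|_1=\varepsilon,\quad0<\lambda<1.$$

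Since $\varepsilon<\frac12$, we have $z^1\in Q_\varepsilon$. So it suffices to prove, for each $j$, that

$$t_j\ge(1-\lambda)f_j(L_jz^0)+\lambda f_j(L_jz^1). \tag{13}$$

Put $\eta=\|L_j(z^1-z^0)\|_\infty\le1/(\kappa d_j+1)$. Choose $c$ such that $(c,0)$ or its negative is a row of $L_j$ and $c(x^1-e)=\eta$. For a variable point $(z',t')$ write $s=c(x'-e)$. Our point $(z,t)$ lies in $K^c$ and has $s=\lambda\eta$.

If $d_j=1$, then $f_j(L_jz')$ is a convex function $\phi$ of $s$. The inequality $t'_j\ge\phi(0)+s(\phi(1)-\phi(0))$ holds at the points of $K$ with $s$ integer, and hence on $K^c$. Therefore

$$t_j\ge\phi(0)+\lambda\eta(\phi(1)-\phi(0))\ge\phi(0)+\lambda(\phi(\eta)-\phi(0)),$$

which is (13).

If $d_j\ge2$, then $f_j(L_jz')+\mu s(1-s)$ is a convex function of $z'$. It is at most $t'_j$ at the points of $K$ with $s$ integer, and hence on $K^c$. Therefore

$$t_j-f_j(L_jz)\ge\mu\lambda\eta(1-\eta)\ge\kappa\mu\lambda d_j\eta^2\ge\kappa\mu\lambda(1-\lambda)\|L_j(z^1-z^0)\|^2.$$

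Together with the right inequality in (9), this gives (13). □

## 4. Examples

### 4.1. Closest vector problems

For a positive definite quadratic form without constraints, the idea of Lemma 6 identifies the smallest generating set. Let $K=\{(x,t)\mid x^{\mathsf T}Gx\le t\}$ with $G$ positive definite. For row vectors write $\langle c,c'\rangle=cG^{-1}c'^{\mathsf T}$ and $|c|^2=\langle c,c\rangle$. A nonzero $c\in\mathbb Z^m$ is *Voronoi relevant* if $\langle c',c-c'\rangle<0$ for all $c'\in\mathbb Z^m\setminus\{0,c\}$. It is classical that there are at most $2^m-1$ pairs $\pm c$ of such vectors. We have:

$$\mathscr C\text{ generates }\hat K\iff\mathscr C\text{ contains }c\text{ or }-c\text{ for each Voronoi relevant }c. \tag{14}$$

**Proof of (14).** Let $\psi(s)=(s-\lfloor s\rfloor)(\lceil s\rceil-s)$. This is the least variance of an integer random variable with mean $s$, so $\psi$ is subadditive. In coordinates in which $G$ is the identity and $c\ne0$ points along an axis, one reads off the known formula (see [16])

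$$K^c=\{(x,t)\mid t\ge x^{\mathsf T}Gx+\psi(cx)/|c|^2\}.$$

If $c\ne0$ is not relevant, then $c=c^1+c^2$ with nonzero integral $c^1,c^2$ and $|c^1|^2+|c^2|^2\le|c|^2$. Subadditivity gives $K^{c^1}\cap K^{c^2}\subseteq K^c$. By induction on $|c|$, the relevant vectors generate $\hat K$.

Now let $c$ be relevant. The ratio $|\langle c',c\rangle|/|c'|^2$ is less than $1$ for each integral $c'\ne0,\pm c$, and it tends to $0$ as $c'$ grows. So it is bounded by some $\theta<1$. At $x=\varepsilon G^{-1}c^{\mathsf T}$, with $\varepsilon>0$ small, all these $c'$ satisfy

$$\psi(c'x)/|c'|^2\le\theta\varepsilon<\varepsilon(1-\varepsilon|c|^2)=\psi(cx)/|c|^2.$$

So the pair $\pm c$ cannot be omitted. □

### 4.2. Smooth costs over polytopes

Let $P$ be a rational polytope and $L$ a rational matrix. Let $f:\mathbb R^d\to\mathbb R$ be twice continuously differentiable, with a Hessian that is everywhere positive definite. Then the split closure of $\{(z,t)\mid z\in P,\ f(Lz)\le t\}$ is finitely generated. An example is the logistic loss $f(w)=\sum_i\log(1+e^{w_i})$, with bounded coefficients switched on and off by 0–1 variables.

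To see this, let the ball of radius $r>0$ about the origin contain $L(P)$. Let $\chi$ be a smooth function of compact support that equals $1$ on the ball of radius $2r$. The function

$$\tilde f(w)=\chi(w)f(w)+N\big(\max\{0,\|w\|-r\}\big)^2$$

agrees with $f$ on $L(P)$. Its second term is convex, has a Lipschitz gradient, and has all Hessian eigenvalues at least $N$ where $\|w\|\ge2r$. So for large $N$, the function $\tilde f$ is $\kappa$-regular for some $\kappa$, and Theorem 3 applies. Here $\kappa$ depends on $P$.

### 4.3. Polynomial and semidefinite constraints

Let $g_1,\dots,g_l$ be convex polynomials in $x$ with integer coefficients. The system $g_i(x)\le0$ has the same integral solutions as

$$C=\{x\mid g_i(x)\le\tfrac12\ (i=1,\dots,l)\}.$$

If a lattice line met the boundary of $C$ in a segment, some $g_i$ would equal $\frac12$ at infinitely many points of the line, and hence on the whole line. This is impossible at an integral point. So by Theorem 4(ii), the split closure of $\{(x,y)\in P\mid x\in C\}$ is finitely generated for every rational polytope $P$. In particular, replacing $x_2^2\le x_3$ by $x_2^2\le x_3+\frac12$ in Example 1 keeps the mixed integer solutions and restores finite generation.

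The same holds for the set $C$ of those $x$ at which all eigenvalues of $G_0+\sum_ix_iG_i$ are at least $-\alpha$, where the $G_i$ are symmetric integral matrices and $\alpha$ is rational but not an integer. On the boundary of $C$, the characteristic polynomial of this matrix vanishes at $-\alpha$. If it did so along a segment of a lattice line, it would do so at an integral point. But the rational eigenvalues of an integral matrix are integers. For a given polytope $P$ and small $\alpha>0$, the constraint $x\in C$ has the same mixed integer solutions in $P$ as the semidefinite constraint obtained for $\alpha=0$.
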